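\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Bias}{\mathsf{Bias}}
\newcommand{\cK}{\mathcal{K}}

\title{Optimal unbalance guarantees for the unbalanced $2\to1$ norm problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worah, Khot and Varadhan approximate the unbalance in the unbalanced $2\to1$ norm problem within an instance-dependent factor $\rho$. The factor $2$ is trivial, and they ask for a constant below it. We give a polynomial-time algorithm with factor $\min\{\rho,\,2-\frac1{13}\rho^{-2/5}\}$, which is below $2$ whenever $\rho$ is finite. The factor $2-4\rho^{-2/5}$ is NP-hard for every $\rho\ge32$, so the exponent is sharp and no absolute constant below $2$ exists unless $\mathrm P=\mathrm{NP}$. In terms of the AM--HM ratio that forms one of the two factors of $\rho$, we determine the best achievable unbalance exactly and in closed form.
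\end{abstract}

\section{Introduction}
Hyperplane rounding gives each variable of a constraint satisfaction problem the values $+1$ and $-1$ with equal probability. Some applications call for good solutions in which one sign dominates. A spin system conditioned on having large magnetization is an example. Motivated by conditioned Curie--Weiss models of protein backbones, Worah, Khot and Varadhan~\cite{wkv} introduced the \emph{unbalanced $2\to1$ norm problem}: given matrices $A$ and $B$, find a unit vector $x$ such that $\|Ax\|_1$ is large and most entries of $Bx$ have the same sign.

Their main theorem (Theorem~2 of~\cite{wkv}, stated formally as Theorem~4) concerns a non-convex vector relaxation of this problem. Their algorithm keeps a constant fraction of the prescribed $\ell_1$ objective in expectation. It loses a factor $\rho(V^*)$ in the unbalance, where $\rho(V^*)$ is a product of an AM--GM ratio and an AM--HM ratio at the unknown optimum $V^*$. The unbalance always lies in $[\frac12,1]$, so the guarantee is empty once $\rho(V^*)\ge2$. The authors name an explicit constant factor below $2$ as the result one would like to have.

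Each half of the problem has been studied separately. The $2\to1$ norm can be approximated within $\sqrt{\pi/2}$~\cite{rietz,nesterov}, and any better constant is NP-hard~\cite{brs}. Maximizing the unbalance alone is the maximum agreement problem for homogeneous halfspaces. For halfspaces, beating the trivial factor $2$ is NP-hard~\cite{fgkp,gr,fgrw}, so a barrier at $2$ is to be expected here. Algorithms for halfspaces with a Euclidean margin take time exponential in the inverse margin~\cite{dkm}, and a bound on $\rho$ does not provide such a margin. These results leave open what can be achieved for a given value of $\rho$.

We answer this by attaching to each row of $B$ a scalar random variable whose first two moments agree with the vector solution, in the manner of the local distributions of Raghavendra~\cite{rag}. We then guess four moments of the mixture of these variables. A sharp moment inequality turns the guesses into a lower bound on the unbalance. Its extremal distribution has two atoms, and the same distribution serves as the test in a matching hardness reduction. That reduction is built on the subspace construction of Guruswami, Raghavendra, Saket and Wu~\cite{grsw}, as presented in~\cite{brs}.

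There are three results: (1)~an algorithm that improves the factor $\rho$ and needs no positive definiteness assumption (Theorem~\ref{thm:main}); (2)~a proof that its guarantee is exactly optimal in terms of the AM--HM ratio, and has the optimal exponent in terms of $\rho$ (Theorem~\ref{thm:hard}); and (3)~the exact threshold for finding a single vector that is unbalanced and has a large objective (Theorem~\ref{thm:vector}). The first two appear in Section~\ref{sec:theory} and the third in Section~\ref{sec:app}. Section~\ref{sec:disc} describes what remains open. All proofs are in the supplement.

\section{Theoretical Framework}\label{sec:theory}

\subsection{The Unbalanced $2\to1$ Norm Problem}
Let $A$ and $B$ be rational matrices with $d$ columns and with rows $A_j$ and $B_1,\dots,B_n$. We write $\EE_i$ for the average over $i\in[n]$, and $\EE_{i,j}$ and $\GM$ for the arithmetic and geometric means over $[n]^2$. With $\sign(0)=1$, the magnetization and the unbalance of $x\in\RR^d$ are
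\[
 m(x)=\EE_i\sign\langle B_i,x\rangle,\qquad
 \delta(x)=\EE_{i,j}\Big(\frac{\sign\langle B_i,x\rangle+\sign\langle B_j,x\rangle}{2}\Big)^2=\frac{1+m(x)^2}{2}.
\]
The relaxation of~\cite{wkv} replaces $xx^T$ by a matrix $V=MM^T\succeq0$. Put
\[
 \|y\|_V=\sqrt{y^TVy},\qquad \val(V)=\sum_j\|A_j\|_V,\qquad w_i=M^TB_i,\qquad r_i=\|w_i\|=\|B_i\|_V .
\]
Let $\OPT$ be the maximum of $\val(V)$ subject to $\tr V\le1$. An instance consists of $A$, $B$ and a rational target $\tau>0$, which stands for $\varepsilon\cdot\OPT$ in~\cite{wkv}. We call $V$ \emph{$\eta$-feasible} if
\[
 \tr V\le1,\qquad \val(V)\ge(1-\eta)\tau,\qquad r_i>0\ \text{ for all }i,
\]
and \emph{feasible} if this holds with $\eta=0$. These are the constraints of~\cite{wkv}, after rescaling the trace and optimizing out their unit vectors $u_j$. The goal is to maximize
\[
 \Bias(V)=\frac12\,\EE_{i,j}\Big(1+\frac{\langle w_i,w_j\rangle}{r_ir_j}\Big)=\frac{1+\mu(V)^2}{2},
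 \qquad\text{where}\quad \mu(V)=\Big\|\EE_i\frac{w_i}{r_i}\Big\| .
\]
With $X_{ij}=\|w_i+w_j\|^2$, the AM--HM ratio and the approximation factor of~\cite{wkv} are
\[
 \kappa(V)=\EE_i r_i^2\cdot\EE_i r_i^{-2},\qquad
 \rho(V)=\kappa(V)\cdot\frac{(\EE_{i,j}X_{ij}^2)^{1/2}}{\GM(X)} .
\]
Thus $1\le\kappa\le\rho\le\infty$, and the lower bound stated in~\cite{wkv} is $\Bias(V^*)/\rho(V^*)$.

\subsection{SDP Algorithm and Approximation Guarantees}
Fix an accuracy $\eta\in(0,\frac12]$ and let $h=c_0\eta^2$, where $c_0$ is a small absolute constant. Let $\Gamma$ be the number of polynomial bit length given by Lemma~\ref{lm:scale}, and define the convex set
\[
 \cK=\{V\succeq0:\ \tr V\le1,\ \val(V)\ge(1-2h)\tau\}.
\]
The unknowns of our first program are $V$, a vector $z$, and the laws of random variables $t_1,\dots,t_n$. Each $t_i$ takes values among the numbers $\pm(1+h)^l$, $l\in\mathbb Z$, of absolute value in $[1/\Gamma,2\Gamma]$. Expectations are linear in these laws, so the following is a semidefinite program with parameters $\xi_{-2},\xi_{1/2},\xi_2,\xi_4$:
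\begin{equation}\label{P1}\tag{I}
\begin{aligned}
 \max\quad&\EE_i\,\EE\sign t_i\\
 \text{s.t.}\quad&V\in\cK,\qquad V\succeq zz^T,\\
 &\EE t_i=\langle B_i,z\rangle,\qquad \|B_i\|_V^2\le\EE t_i^2\le(1+h)^2\|B_i\|_V^2 &&(i\in[n]),\\
 &\xi_p\le\EE_i\,\EE|t_i|^p\le(1+h)\xi_p&&(p=-2,\tfrac12,2,4).
\end{aligned}
\end{equation}
The second program is needed only when $\rho<2$. It is the geometric mean program of~\cite{wkv} with a convex penalty on short rows:
\begin{equation}\label{P2}\tag{II}
 \max\ \ \frac{\GM(X)}{4\xi}-\frac14\,\EE_i\Big(\frac{\xi}{r_i^2}-4\Big)_+
 \qquad\text{s.t.}\quad V\in\cK,\quad \EE_ir_i^2=\xi,\quad r_i^2\ge\frac{\xi}{2n}\ \ (i\in[n]).
\end{equation}
Its objective is concave, because $X_{ij}$ and $r_i^2$ are linear in $V$.

\begin{algorithm}[htb]
\caption{Moment sweep for the unbalanced $2\to1$ norm problem}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $A$, $B$, $\tau$ and $\eta$.
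\STATE Find some $V_0\in\cK$ and record $(1-h)V_0+hI/d$.
\STATE Let $\Xi$ be the set of integer powers of $1+h$ in $[(3\Gamma)^{-4},(3\Gamma)^4]$.
\STATE For every $(\xi_{-2},\xi_{1/2},\xi_2,\xi_4)\in\Xi^4$ for which \eqref{P1} is feasible, record an optimal $V$.
\STATE For every $\xi\in\Xi$ for which \eqref{P2} is feasible, record an optimal $V$.
\RETURN the recorded matrix with the largest $\mu(V)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Lower bound on unbalance.} For $\mu\in[0,1]$ and $\kappa\ge1$ define
\begin{equation}\label{eq:Lambda}
 \Lambda(\mu,\kappa)=\cos\Big(\frac12\Big[\arccos\mu+\arccos\frac1{\sqrt\kappa}+\arccos\frac{\mu}{\sqrt\kappa}\Big]\Big).
\end{equation}
This function increases with $\mu$ and decreases with $\kappa$. It satisfies $\Lambda(\mu,1)=\mu$ and $\Lambda(1,\kappa)=\kappa^{-1/2}$. It is positive exactly when $\mu^2>(\kappa-1)/(\kappa+3)$ (Lemma~\ref{lm:two}).

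\begin{theorem}[Main guarantee]\label{thm:main}
On every instance with a feasible solution, Algorithm~\ref{alg} runs in time polynomial in the input length and $1/\eta$, and returns an $\eta$-feasible matrix $V$. For every feasible $V^*$, with $\mu^*=\mu(V^*)$, $\kappa^*=\kappa(V^*)$ and $\rho^*=\rho(V^*)$,
\begin{align}
 \mu(V)&\ge\Lambda(\mu^*,\kappa^*)-\eta,\label{eq:main1}\\
 \Bias(V)&\ge\frac{\Bias(V^*)}{\min\{\rho^*,\ 2-\frac1{13}(\rho^*)^{-2/5}\}}-\eta.\label{eq:main2}
\end{align}
The Gaussian rounding $x\sim N(0,V)$ satisfies $\EE\|x\|^2\le1$ and $\EE\|Ax\|_1\ge\sqrt{2/\pi}\,(1-\eta)\tau$.
\end{theorem}

Up to the accuracy $\eta$, inequality~\eqref{eq:main2} is at least as strong as the bound of~\cite{wkv} on every instance, and it stays non-trivial for large $\rho^*$. Inequality~\eqref{eq:main1} does not involve the AM--GM ratio at all. Table~\ref{tab} gives some values.

\begin{table}[htb]
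\centering
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{$\Bias(V^*)=1$}&\multicolumn{3}{c}{$\Bias(V^*)=0.9$}\\
$\kappa^*$&1.5&2&4&1.5&2&4\\
\midrule
Bound of~\cite{wkv}, at best&0.667&trivial&trivial&0.600&trivial&trivial\\
Theorem~\ref{thm:main}&0.833&0.750&0.625&0.685&0.616&0.533\\
\bottomrule
\end{tabular}
\caption{Guaranteed unbalance. The first row uses $\rho^*\ge\kappa^*$, and ``trivial'' means at most $\frac12$. The second row is $(1+\Lambda^2)/2$.}\label{tab}
\end{table}

\subsection{Optimality of the Guarantees}

\begin{theorem}[Matching hardness]\label{thm:hard}\leavevmode
\begin{enumerate}
\item[(a)] For all rational $\mu\in(0,1)$, $\kappa>1$ and $\eta>0$ there is $\eta'>0$ for which it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Some feasible $V^*$ of rank one has $\mu(V^*)\ge\mu$ and $\kappa(V^*)\le\kappa$.
\item Every $\eta'$-feasible $V$ has $\mu(V)\le\max\{\Lambda(\mu,\kappa),0\}+\eta$.
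\end{itemize}
\item[(b)] Let $\rho_0\ge32$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a matrix $V$ such that
\[
 \Bias(V)\ge\frac{\Bias(V^*)}{2-4\rho_0^{-2/5}}\qquad\text{for all feasible $V^*$ with }\rho(V^*)\le\rho_0 .
\]
This holds even if nothing is required of $\val(V)$. In particular, no absolute constant factor below $2$ is achievable.
\end{enumerate}
\end{theorem}

The hard instances can be made square, as in~\cite{wkv}. Repeating all rows of $B$ equally often, adding zero rows to $A$, and adding zero columns to both changes none of the quantities above.

\section{Application: Finding a Single Magnetized Vector}\label{sec:app}
Theorem~\ref{thm:main}, like the theorem it improves, measures the unbalance of a matrix and controls the rounded objective in expectation. In the Curie--Weiss setting one wants a single vector $x$ with both a large objective and a non-zero magnetization. The sign of $\Lambda$ decides whether such a vector can be found.

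\begin{theorem}[Sharp threshold]\label{thm:vector}
Fix rational $\mu\in(0,1)$ and $\kappa>1$, and put $\Lambda=\Lambda(\mu,\kappa)$. Consider the instances that have a feasible $V^*$ with $\mu(V^*)\ge\mu$ and $\kappa(V^*)\le\kappa$.
\begin{enumerate}
\item[(a)] If $\mu^2>\frac{\kappa-1}{\kappa+3}$, a randomized polynomial-time algorithm finds, with high probability, a unit vector $x$ with
\[
 \delta(x)\ge\frac12+\frac{\Lambda^2}{7}\qquad\text{and}\qquad\|Ax\|_1\ge\frac{\Lambda^3}{140}\,\tau .
\]
\item[(b)] If $\mu^2\le\frac{\kappa-1}{\kappa+3}$, then for every $\eta>0$ it is NP-hard to find $x$ with $Ax\ne0$ and $\delta(x)\ge\frac12+\eta$. This holds even when $V^*$ has rank one and $\tau\ge\varepsilon\cdot\OPT$, for any fixed $\varepsilon<1$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

\paragraph{The role of the penalty.} The quantity bounded from below in the proof of~\cite{wkv} is the surrogate $S(V)=\GM(X)/(4\EE_ir_i^2)$, which can exceed $\Bias(V)$. For example, take scalars $w_i=-\frac1{100}$ on a fraction $q$ of the rows and $w_i=1$ on the others. Then $S=1-(1.81\ldots)q+o(q)$, whereas $\Bias=1-2q+o(q)$. The penalty in~\eqref{P2} removes this effect, so that Theorem~\ref{thm:main} bounds the unbalance of the returned matrix itself.

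\paragraph{Limitations.} The curve $\Lambda$ is exact for algorithms that, like Algorithm~\ref{alg} and that of~\cite{wkv}, meet the target $\tau$ to arbitrary accuracy before rounding. If a constant factor in $\val(V)$ may be lost, we determine only the threshold of Theorem~\ref{thm:vector} and the order $2-\Theta(\rho^{-2/5})$. Both our upper and lower bounds compare with an arbitrary feasible $V^*$, and the planted $V^*$ in the hard instances need not maximize $\Bias$. We make no claim about the protein experiments of~\cite{wkv}.

\paragraph{Future directions.} It would be good to close the gap between the constants $\frac1{13}$ and $4$, and to find the best value of $\delta(x)$ above the threshold. A practical implementation would also need a shorter sweep.

\appendix
\section{Supplementary Information}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. For a real random variable, $\|t\|_p=(\EE|t|^p)^{1/p}$. In particular $\|X\|_2=(\EE_{i,j}X_{ij}^2)^{1/2}$. Random variables named $t$, $t_0$ or $t_i$ take finitely many values, all non-zero, and $\kappa(t)=\EE t^2\cdot\EE t^{-2}$.

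\subsection{Theorem and Lemma Statements}

\paragraph{Proof structure.} Inequality~\eqref{eq:main1} comes from Lemma~\ref{lm:mix}(a), which rests on the core inequality, Lemma~\ref{lm:core}. The factor $2-\frac1{13}\rho^{-2/5}$ comes from Lemmas~\ref{lm:mix}(b) and~\ref{lm:rho}(a). The factor $\rho$ comes from Lemma~\ref{lm:rho}(b,c). All hardness statements follow from the next theorem, which plants any prescribed distribution in the entries of $Bx^*$.

\begin{theorem}[Planting a distribution]\label{thm:plant}
Let $t$ be non-constant, with rational values and probabilities, and let $\eta>0$. In each of (a) and (b) there is a polynomial-time reduction from an NP-hard problem to instances $(A,B,\tau)$. In the YES case there is a unit vector $x^*$ with $\|Ax^*\|_1\ge\tau$ such that a uniformly random entry of $Bx^*$ is distributed as a fixed positive multiple of $t$. In the NO case the following holds.
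\begin{enumerate}
\item[(a)] Every $\eta'$-feasible $V$ has $\mu(V)\le|\EE t|/\|t\|_2+\eta$, where $\eta'=\eta'(t,\eta)>0$.
\item[(b)] Suppose $\EE t=0$. Then $|m(x)|\le\eta$ whenever $Ax\neq0$, and $\mu(V)\le\eta$ whenever all $r_i>0$. Here we may take $\tau\ge\varepsilon\cdot\OPT$ for any fixed $\varepsilon<1$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Extremal distribution]\label{lm:two}
Let $\mu\in(0,1)$, $\kappa>1$, $p=\frac{1+\mu}2$ and $q=1-p$. There are $0<a<1<b$ such that the variable $t_0$, equal to $a$ with probability $p$ and to $-b$ with probability $q$, satisfies
\[
 \EE t_0^2=1,\qquad\EE t_0^{-2}=\kappa,\qquad\EE t_0=\Lambda(\mu,\kappa).
\]
Moreover, $\Lambda(\mu,\kappa)>0$ if and only if $\kappa<\frac{1+3\mu^2}{1-\mu^2}$, that is, $\mu^2>\frac{\kappa-1}{\kappa+3}$.
\end{lemma}

\begin{lemma}[Core inequality]\label{lm:core}
Let $\mu\in(0,1)$ and $\kappa>1$ satisfy $\Lambda(\mu,\kappa)>0$. There are $\alpha,\gamma>0$ such that every $t$ satisfies
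\[
 \frac{\EE t}{\|t\|_2}\ \ge\ \Lambda(\mu,\kappa)+\alpha\big(\EE\sign t-\mu\big)-\gamma\big(\sqrt{\kappa(t)}-\sqrt\kappa\big).
\]
\end{lemma}

The square root matters. The average of $\sqrt{\kappa(t_i)}$ over the components of a mixture $t$ is at most $\sqrt{\kappa(t)}$, while the average of $\kappa(t_i)$ admits no bound in terms of $\kappa(t)$ alone.

\begin{lemma}[Mixtures]\label{lm:mix}
Let $t$ be the uniform mixture of $t_1,\dots,t_n$. Put $\bar m=\EE\sign t$, $M_p=\EE|t|^p$ and $C=\EE_i\big[\EE t_i/\|t_i\|_2\big]$.
\begin{enumerate}
\item[(a)] If $\bar m\ge0$ and $\Lambda(\bar m,\kappa(t))>0$, then $C\ge\Lambda(\bar m,\kappa(t))$.
\item[(b)] $C\ge\big(M_{1/2}^8/(M_2\sqrt{M_4})\big)^{1/5}-\sqrt{2(1-\bar m)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bounds involving $\rho$]\label{lm:rho}
Let $V\succeq0$ have all $r_i>0$. Put $M_p=\EE_ir_i^p$, $S=\GM(X)/(4M_2)$ and $T=\EE_i(M_2/r_i^2-4)_+$.
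\begin{enumerate}
\item[(a)] $M_{1/2}^8/(M_2\sqrt{M_4})\ge1/(36\rho(V))$.
\item[(b)] $\Bias(V)\ge S-T/4$.
\item[(c)] If $\Bias(V)/\rho(V)>\frac12$, then $S-T/4\ge\Bias(V)/\rho(V)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Scale]\label{lm:scale}
One can compute in polynomial time a number $\Gamma\ge1$ with the following property. For every feasible $V^*$ with $\kappa(V^*)\le\eta^{-3}$, there is $V'\in\cK$ whose vectors $w_i$ are those of $V^*$ times a common positive factor, and for which all $r_i\in[1/\Gamma,\Gamma]$ and $\EE_ir_i^2$ is an integer power of $1+h$.
\end{lemma}

\begin{lemma}[Rounding]\label{lm:round}
Let $V\succeq0$ have all $r_i>0$, let $\mu=\mu(V)$, and let $x\sim N(0,V)$. Then $\EE\|Ax\|_1=\sqrt{2/\pi}\val(V)$ and $\EE\, m(x)^2\ge\frac2\pi\mu^2$. If $\tr V\le1$, then with probability at least $\mu^2/8$ we have both $m(x)^2\ge\mu^2/\pi$ and $\|Ax\|_1\ge\mu^3\val(V)\|x\|/127$.
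\end{lemma}

\paragraph{Smooth Label Cover.} An instance is a regular graph $(\mathcal V,E)$ with maps $\pi_{ev}:[R]\to[R']$, one for each edge $e$ and endpoint $v$. A labeling $\ell:\mathcal V\to[R]$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$. We use the following result of~\cite{khot,grsw}, in the form of~\cite[Theorem~2.1]{brs}.

\begin{quote}
For all $\zeta,\gamma>0$ there are constants $R,R'$, and a constant $D$ depending only on $\zeta$, for which it is NP-hard to distinguish satisfiable instances (YES) from those in which every labeling satisfies less than a $\zeta$ fraction of the edges (NO). The instances have three further properties. For every $v$ and $j\ne j'$, $\PR_{e\ni v}[\pi_{ev}(j)=\pi_{ev}(j')]\le\gamma$. Every fiber of every $\pi_{ev}$ has at most $D$ elements. Every set of $\theta|\mathcal V|$ vertices spans at least $\frac{\theta^2}2|E|$ edges.
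\end{quote}

Following~\cite{grsw,brs}, we consider families $(f_v(j))_{v\in\mathcal V,\,j\in[R]}$ that satisfy
\begin{equation}\label{eq:edge}
 \sum_{j\in\pi_{ev}^{-1}(l)}f_v(j)=\sum_{j\in\pi_{ev'}^{-1}(l)}f_{v'}(j)\qquad\text{for all } e=\{v,v'\}\in E,\ l\in[R'].
\end{equation}
We allow the $f_v(j)$ to be vectors in a Euclidean space. Put $s_v^2=\sum_{j\in[R]}\|f_v(j)\|^2$, and call $v$ \emph{$\theta$-peaked} if $\max_{j\in[R]}\|f_v(j)\|>\theta s_v$. The next lemma is a vector-valued and scale-free version of the decoding argument in those papers.

\begin{lemma}[Decoding]\label{lm:decode}
For every $\theta\in(0,1)$ there are $\zeta,\gamma>0$ such that, in a NO instance, every solution of~\eqref{eq:edge} has at most $\theta|\mathcal V|$ vertices that are $\theta$-peaked.
\end{lemma}

\subsection{Detailed Proofs}

\subsubsection*{Proof of Theorem~\ref{thm:main} (main guarantee)}
\begin{proof}
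The set $\Xi$ and the set of values of the $t_i$ have size $O(h^{-1}\log(3\Gamma))$. So the algorithm solves polynomially many convex programs of polynomial size, each over an explicitly bounded set. When such a program is feasible, the ellipsoid method~\cite{gls} meets its constraints and its optimum to within $2^{-N}$, in time polynomial in its size and $N$. Every quantity we divide by is at least $2^{-\mathrm{poly}}$. For a large enough polynomial $N$, these errors are absorbed by the $O(h)$ terms below and by the slack between $h$ and $\eta$. We therefore argue with exact solutions.

All recorded matrices are $\eta$-feasible. In particular, the constraints of \eqref{P1} and \eqref{P2} force $r_i>0$. The claim about rounding follows from Lemma~\ref{lm:round}. Since the algorithm returns the best recorded matrix, it suffices to prove each bound for some recorded matrix.

If $\kappa^*>\eta^{-3}$, then $\Lambda(\mu^*,\kappa^*)\le\eta$ and the denominator in~\eqref{eq:main2} is at least $2-\eta$, so both bounds are trivial. Otherwise replace $V^*$ by the matrix of Lemma~\ref{lm:scale}. This changes none of $\mu^*,\kappa^*,\rho^*$. Write $V^*=MM^T$, with vectors $w_i^*$ of lengths $r_i^*$.

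\textbf{Step 1: a feasible point of \eqref{P1}.} Choose a unit vector $e$ with $\EE_i\langle w_i^*,e\rangle/r_i^*=\mu^*$, and put $z^*=Me$. Then $V^*\succeq z^*z^{*T}$ and $\langle B_i,z^*\rangle=\langle w_i^*,e\rangle$. Let $\hat r_i\in[r_i^*,(1+h)r_i^*]$ be a power of $1+h$. Give $t_i$ the values $\pm\hat r_i$ with probabilities $\frac12(1\pm\langle w_i^*,e\rangle/\hat r_i)$. This point is feasible for some choice of parameters in $\Xi^4$, and its objective is at least $\mu^*-h$.

Let $(V,z,(t_i))$ now denote the optimal solution for these parameters. In the notation of Lemma~\ref{lm:mix},
\begin{equation}\label{eq:moments}
 \bar m\ge\mu^*-h,\qquad M_p=(1+O(h))\,\EE_i(r_i^*)^p\quad(p=-2,\tfrac12,2,4).
\end{equation}
Factor $V$ by the matrix $[\,z\ \ (V-zz^T)^{1/2}\,]$. The first coordinate of $w_i$ is then $\langle B_i,z\rangle=\EE t_i$. Since $\|t_i\|_2/r_i\in[1,1+h]$ and $|\EE t_i|\le\|t_i\|_2$,
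\begin{equation}\label{eq:muC}
 \mu(V)\ge\EE_i\frac{\EE t_i}{r_i}\ge C-h .
\end{equation}

\textbf{Step 2: inequality \eqref{eq:main1}.} We may assume $\Lambda(\mu^*,\kappa^*)>\eta$, so $\mu^*>\eta>h$. The function $\arccos$ is H\"older continuous with exponent $\frac12$, and hence so is $\Lambda$ as a function of $(\mu,\kappa^{-1/2})$. By~\eqref{eq:moments} and monotonicity,
\[
 \Lambda(\bar m,\kappa(t))\ge\Lambda(\mu^*,\kappa^*)-O(\sqrt h)>0 .
\]
For small $c_0$, Lemma~\ref{lm:mix}(a) and~\eqref{eq:muC} give~\eqref{eq:main1}.

\textbf{Step 3: the factor $2-\frac1{13}(\rho^*)^{-2/5}$.} Put $s=(36\rho^*)^{-1/5}$. Combine \eqref{eq:moments} and \eqref{eq:muC} with Lemmas~\ref{lm:mix}(b) and~\ref{lm:rho}(a). For some $\mu'=\mu(V)+O(\sqrt h)$ we obtain
\[
 s\le\mu'+\sqrt{2(1-\mu^*)}\le\mu'+\sqrt2\,\sqrt{1-\mu^{*2}} .
\]
By Cauchy--Schwarz, $\mu'^2+1-\mu^{*2}\ge s^2/3$. Therefore
\[
 1+\mu^{*2}\le(1+\mu'^2)+(1-s^2/3)\le(2-s^2/3)(1+\mu'^2).
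\]
This gives the claimed factor, because $3\cdot36^{2/5}<13$ and $\frac12(1+\mu'^2)=\Bias(V)+O(\sqrt h)$.

\textbf{Step 4: the factor $\rho^*$.} We may assume $\Bias(V^*)/\rho^*>\frac12$, so $\kappa^*<2$. Take $\xi=\EE_i(r_i^*)^2\in\Xi$. Then $\xi/(r_i^*)^2\le n\kappa^*<2n$, so $V^*$ is feasible for~\eqref{P2}. On its feasible set, the objective of~\eqref{P2} equals $S-T/4$. By Lemma~\ref{lm:rho}(c) the optimum is at least $\Bias(V^*)/\rho^*$. By Lemma~\ref{lm:rho}(b) so is the unbalance of the maximizer.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:hard} (matching hardness)}
\begin{proof}
In the YES case of Theorem~\ref{thm:plant}, the matrix $V^*=x^*x^{*T}$ is feasible, with $\mu(V^*)=|\EE\sign t|$ and $\kappa(V^*)=\kappa(t)$.

(a) Suppose $\Lambda(\mu,\kappa)>0$. Take $t_0$ from Lemma~\ref{lm:two}, and move $a$ and $b$ to nearby rationals in such a way that $b/a$ decreases. By~\eqref{eq:kappa2} below, the resulting $t$ has $\kappa(t)\le\kappa$. Also $\EE\sign t=\mu$, and $\EE t/\|t\|_2$ is as close to $\Lambda(\mu,\kappa)$ as we wish. If $\Lambda(\mu,\kappa)\le0$, take instead
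\begin{equation}\label{eq:centered}
 t=q\ \text{ with probability }p,\qquad t=-p\ \text{ with probability }q .
\end{equation}
This variable has $\EE t=0$, $\EE\sign t=\mu$ and $\kappa(t)=\frac{1+3\mu^2}{1-\mu^2}\le\kappa$. In both cases apply Theorem~\ref{thm:plant}(a) with error $\eta/2$.

(b) Let $N=\lfloor\rho_0^{2/5}\rfloor\ge4$. Let $t=-(N-1)$ with probability $1/N$, and $t=1$ otherwise. Then $\EE t=0$, $\kappa(t)\le N$ and $\EE t^4\le N^3$. Up to scale, $X$ is distributed as $(t+t')^2$, where $t'$ is an independent copy of $t$. We have $(t+t')^2\ge4$ and $\|(t+t')^2\|_2\le4\|t\|_4^2\le4N^{3/2}$. Hence $\rho(V^*)\le N^{5/2}\le\rho_0$. Moreover,
\[
 2\,\Bias(V^*)=1+\Big(1-\frac2N\Big)^2>2-\frac4{N+1}>2-4\rho_0^{-2/5}.
\]
On YES instances, an algorithm as in (b) would thus return an unbalance that exceeds $\frac12$ by a constant depending only on $\rho_0$. On NO instances, Theorem~\ref{thm:plant}(b) with small $\eta$ rules this out.
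\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:vector} (sharp threshold)}
\begin{proof}
For (a), run Algorithm~\ref{alg} with a fixed $\eta\le\Lambda/100$. Its output has $\mu(V)\ge0.99\Lambda$ and $\val(V)\ge0.99\tau$. By Lemma~\ref{lm:round}, a normalized sample from $N(0,V)$ has both properties with probability at least $\Lambda^2/9$, and we can repeat the sampling. For (b), apply Theorem~\ref{thm:plant}(b) to the variable~\eqref{eq:centered}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:plant} (planting a distribution)}
\begin{proof}
Rational constants $L>0$ and $\theta\in(0,1)$ are chosen below. Take a Smooth Label Cover instance with $\zeta,\gamma$ from Lemma~\ref{lm:decode}. Let $\mathcal H$ be the subspace of real arrays $(f_v(j))_{v\in\mathcal V,\,0\le j\le R}$ that satisfy~\eqref{eq:edge} and for which there is a number $u$ with
\[
 \sum_{j=1}^Rf_v(j)=u,\qquad f_v(0)=Lu\qquad\text{for all }v .
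\]
The orthogonal projection $P$ onto $\mathcal H$ is rational and computable in polynomial time. Given $x$, let $f$ and $u$ refer to $Px$. Given $V=MM^T$, let $f_v(j)$ be the rows of $PM$. These rows satisfy the same equations with a vector $u$, and
\begin{equation}\label{eq:trace}
 |\mathcal V|\,\big(\EE_vs_v^2+L^2\|u\|^2\big)\le\tr V .
\end{equation}

Write the law of $t$ as the uniform distribution on a finite multiset. The matrix $B$ has one row for each vertex $v$ and each $R$-tuple $(t_1,\dots,t_R)$ from this multiset, namely the linear form
\[
 x\mapsto\sum_{j=1}^Rt_jf_v(j).
\]
In the YES case, a satisfying labeling $\ell$ gives a point $x^\circ\in\mathcal H$ with $f_v(j)=\mathbf 1[j=\ell(v)]$ for $j\in[R]$ and $u=1$. Its norm is $Z=\sqrt{|\mathcal V|(1+L^2)}$, and the entries of $Bx^\circ$ have the law of $t$. We take $x^*=x^\circ/Z$.

\textbf{Part (b).} Let $A$ be the single row $x\mapsto u$. Then $\|Ax^*\|_1=1/Z$, while $\OPT\le1/(L\sqrt{|\mathcal V|})$ by~\eqref{eq:trace}. For large $L$ we can therefore choose a rational $\tau$ with $\varepsilon\cdot\OPT\le\tau\le1/Z$.

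In the NO case, consider any $x$ for which all $s_v>0$. If $v$ is not $\theta$-peaked, then $\sum_j|f_v(j)|^3\le\theta s_v^3$. Since $\EE t=0$, the Berry--Esseen theorem gives
\[
 \Big|\EE\sign\sum_jt_jf_v(j)\Big|\le C_t\,\theta,
\]
where $C_t$ depends only on $t$. By Lemma~\ref{lm:decode}, $|m(x)|\le(C_t+1)\theta$, which is at most $\eta/2$ for small $\theta$.

The condition that all $s_v>0$ holds when $Ax=u\ne0$, which proves the first claim. It also holds when $Bx$ has no zero entry. So if $V$ has all $r_i>0$, it holds almost surely for $x\sim N(0,V)$. Lemma~\ref{lm:round} then gives $\mu(V)\le\sqrt{\pi/2}\cdot\eta/2\le\eta$.

\textbf{Part (a).} Now take $L$ small, $\theta=L$ and $\eta'=L^3/2$. For $v\in\mathcal V$ and $\sigma\in\{\pm1\}^R$ put $N_{v,\sigma}=\sum_j\sigma_jf_v(j)$. Let $A$ have the rows $x\mapsto N_{v,\sigma}/(2^R|\mathcal V|)$, so that $\val(V)=\EE_{v,\sigma}\|N_{v,\sigma}\|$. Choose a rational $\tau\in[(1-\eta')/Z,\,1/Z]$. In the YES case $\|Ax^*\|_1=1/Z\ge\tau$.

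In the NO case, let $V$ be $\eta'$-feasible, and multiply all its vectors by $Z$. Then
\[
 \EE_vs_v^2+L^2\|u\|^2\le1+L^2,\qquad\EE_{v,\sigma}\|N_{v,\sigma}\|\ge1-L^3 .
\]
Since $\EE_\sigma\|N_{v,\sigma}\|^2=s_v^2$, we have $\EE_vs_v^2\ge1-2L^3$. It follows that
\[
 \|u\|^2\le1+2L,\qquad\EE_{v,\sigma}(\|N_{v,\sigma}\|-1)^2\le3L^2 .
\]
Call $v$ \emph{good} if it is not $\theta$-peaked and $\EE_\sigma(\|N_{v,\sigma}\|-1)^2\le L$. By Lemma~\ref{lm:decode} and Markov's inequality, all but a $4L$ fraction of the vertices are good.

Fix a good $v$, write $N=N_{v,\sigma}$, and let $G$ be the Gram matrix of $f_v(1),\dots,f_v(R)$. We have $|s_v-1|\le\sqrt L$, and $\EE\|N\|^6=O(1)$ by the Khintchine--Kahane inequality. By Cauchy--Schwarz,
\[
 2\sum_{j\ne j'}G_{jj'}^2=\Var\|N\|^2\le\EE(\|N\|^2-1)^2\le\EE\Big[\big|\|N\|-1\big|\,(\|N\|+1)^3\Big]=O(\sqrt L).
\]
Also $\sum_jG_{jj}^2\le L^2s_v^4$. Hence $\|G\|_F=O(L^{1/4})$.

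Scaling $B$ does not affect $\mu(V)$, so for the analysis we may assume $\EE t^2=1$ and $\EE t=\lambda\in[0,1)$. From now on, implicit constants may depend on $t$. A random row of $B$ at $v$ has the vector
\[
 w=\lambda u+Y,\qquad Y=\sum_j(t_j-\lambda)f_v(j).
\]
The $t_j$ are independent, so
\[
 \EE Y=0,\quad\EE\|Y\|^2=(1-\lambda^2)s_v^2,\quad\Var\|Y\|^2=O(\|G\|_F^2),\quad\EE\langle Y,u\rangle^2\le\|G\|_F\|u\|^2 .
\]
Put $r_0^2=\lambda^2\|u\|^2+1-\lambda^2$, which is at least $1-\lambda^2>0$. The estimates above give $\EE\big|\|w\|^2-r_0^2\big|=O(L^{1/8})$. Therefore
\[
 \Big\|\EE\frac{w}{\|w\|}-\frac{\lambda u}{r_0}\Big\|\le\EE\Big|1-\frac{\|w\|}{r_0}\Big|=O(L^{1/8}).
\]
Since $r_0\ge\min\{1,\|u\|\}$, we have $\lambda\|u\|/r_0\le\lambda\max\{1,\|u\|\}\le\lambda+L$. Averaging over all vertices gives $\mu(V)\le\lambda+O(L^{1/8})$, which is at most $\lambda+\eta$ for small $L$.
\end{proof}

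\subsubsection*{Proof of Lemma~\ref{lm:two} (extremal distribution)}
\begin{proof}
Define angles by $2\vartheta=\arccos\mu$ and $2\varphi=\arccos(1/\sqrt\kappa)+\arccos(\mu/\sqrt\kappa)$. Then $0<\vartheta<\varphi<\pi/2$, $p=\cos^2\vartheta$ and $q=\sin^2\vartheta$. Take $a=\cos\varphi/\cos\vartheta$ and $b=\sin\varphi/\sin\vartheta$. This gives $\EE t_0^2=1$ and $\EE t_0=\cos(\vartheta+\varphi)=\Lambda(\mu,\kappa)$.

Any variable $t$ with values $a,-b$ and probabilities $p,q$ has
\begin{equation}\label{eq:kappa2}
 \kappa(t)=1+pq\,(b/a-a/b)^2 .
\end{equation}
For our choice,
\[
 \sqrt{pq}\,(b/a-a/b)=\cos^2\vartheta\tan\varphi-\sin^2\vartheta\cot\varphi=\frac{\mu-\cos2\varphi}{\sin2\varphi}.
\]
The definition of $\varphi$ gives $\mu=\sqrt\kappa\cos\big(2\varphi-\arccos(1/\sqrt\kappa)\big)=\cos2\varphi+\sqrt{\kappa-1}\,\sin2\varphi$. Hence $\kappa(t_0)=\kappa$. Finally, $\EE t_0>0$ if and only if $b/a<p/q$. By~\eqref{eq:kappa2} this is equivalent to $\kappa<1+pq(p/q-q/p)^2=\frac{1+3\mu^2}{1-\mu^2}$.
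\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:core} (core inequality)}
\begin{proof}
As in classical moment problems~\cite{ks}, we use a non-negative function with double zeros at the atoms of $t_0$. Non-negativity alone would give the inequality with $\kappa(t)$ in place of its square root. Step~2 supplies the stronger bound we need.

Take $a,b,t_0$ from Lemma~\ref{lm:two}, and write $\Lambda=\Lambda(\mu,\kappa)$ and $k_0=\sqrt\kappa$. From $\EE(t_0-a)(t_0+b)=0$ we get $ab=1+(b-a)\Lambda>1$. Put
\[
 \omega=\frac1{ab}<1,\qquad c=\frac{a^2-ab+b^2}{(ab)^3}=\omega^2+\omega^3(b-a)^2,\qquad F(r)=cr^2+r^{-2}\quad(r>0).
\]

\textbf{Step 1: the dual function.} Differentiation gives
\[
 F'(b)=-F'(a)=\lambda,\qquad\text{where}\quad\lambda=2\omega^3(b-a)(a^2+b^2)>0 .
\]
For $r,s>0$ define
\begin{equation}\label{eq:breg}
 D_s(r)=F(r)-F(s)-F'(s)(r-s)=(r-s)^2\Big(c+\frac1{r^2s^2}+\frac2{rs^3}\Big).
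\end{equation}
Let $D(t)=D_a(t)$ for $t>0$ and $D(t)=D_b(-t)$ for $t<0$. The function $F(s)-sF'(s)=3s^{-2}-cs^2$ is strictly decreasing. So there are constants $\Delta>0$ and $c_1$ with
\begin{equation}\label{eq:dual}
 D(t)=ct^2+t^{-2}+\lambda t-\Delta\sign t-c_1 .
\end{equation}

\textbf{Step 2: a pointwise bound.} Let $e_1,e_2$ be unit vectors with $\langle e_1,e_2\rangle=-\omega/2$, and set
\[
 U(r)=\|r^{-1}e_1+\omega re_2\|,\qquad\text{so that}\qquad U(r)^2=r^{-2}+\omega^2(r^2-1).
\]
Both $U(a)^2$ and $U(b)^2$ equal $a^{-2}+b^{-2}-\omega^2$, and $\EE\,U(|t_0|)^2=\kappa$. Hence $U(a)=U(b)=k_0$. We claim that
\begin{equation}\label{eq:claim}
 (U(r)-k_0)^2\le D_s(r)\qquad\text{for } r>0,\ s\in\{a,b\}.
\end{equation}
By the triangle inequality,
\[
 (U(r)-U(s))^2\le\big\|(r^{-1}-s^{-1})e_1+\omega(r-s)e_2\big\|^2=(r-s)^2\Big(\omega^2+\frac1{r^2s^2}+\frac{\omega^2}{rs}\Big).
\]
Comparing with~\eqref{eq:breg}, we see that~\eqref{eq:claim} holds whenever
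\begin{equation}\label{eq:suff}
 1\le\frac2{\omega^2s^2}+\omega rs\,(b-a)^2 .
\end{equation}
There are three cases.
\begin{itemize}
\item If $s=a$, the first term of~\eqref{eq:suff} is $2b^2>1$.
\item If $s=b$ and $r\ge a$, the right side of~\eqref{eq:suff} is at least $2a^2+(b-a)^2$. Since $b>1/a>a$, this is at least $3a^2+a^{-2}-2\ge2\sqrt3-2>1$.
\item If $s=b$ and $r<a$, note that $\partial_sD_s(r)=F''(s)(s-r)\ge0$ for $s\ge r$. So $D_b(r)\ge D_a(r)$, and~\eqref{eq:claim} follows from the first case.
\end{itemize}

\textbf{Step 3: averaging.} By scaling, assume $\EE t^2=1$. Put $k=\sqrt{\kappa(t)}$. Then $\EE\,U(|t|)^2=k^2$, so~\eqref{eq:claim} and the triangle inequality in $L^2$ give $\EE D(t)\ge(k-k_0)^2$. On the other hand $\EE D(t_0)=0$, so~\eqref{eq:dual} gives
\[
 \EE D(t)=k^2-k_0^2+\lambda(\EE t-\Lambda)-\Delta(\EE\sign t-\mu).
\]
Together these yield $\lambda(\EE t-\Lambda)\ge\Delta(\EE\sign t-\mu)-2k_0(k-k_0)$. Take $\alpha=\Delta/\lambda$ and $\gamma=2k_0/\lambda$.
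\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:mix} (mixtures)}
\begin{proof}
(a) We have $\bar m\ge\Lambda(\bar m,\kappa(t))>0$. Take $\mu\in(0,\bar m)$ and $\kappa>\kappa(t)$ with $\Lambda(\mu,\kappa)>0$. By Cauchy--Schwarz,
\[
 \EE_i\sqrt{\kappa(t_i)}=\EE_i\big[\|t_i\|_2\,\|1/t_i\|_2\big]\le\sqrt{M_2M_{-2}}\le\sqrt\kappa .
\]
Apply Lemma~\ref{lm:core} to each $t_i$ and average. This gives $C\ge\Lambda(\mu,\kappa)$. Now let $(\mu,\kappa)\to(\bar m,\kappa(t))$.

(b) Put $y_i=\|t_i\|_1/\|t_i\|_2$. By Cauchy--Schwarz, $\EE t_i\ge\|t_i\|_1-2\|t_i\|_2\sqrt{\PR(t_i<0)}$. Concavity of the square root then gives $C\ge\EE_iy_i-\sqrt{2(1-\bar m)}$.

Fix $i$ and write $\nu_p=\EE|t_i|^p$. H\"older's inequality gives $\nu_2^3\le\nu_1^2\nu_4$, so
\[
 y_i^{10}\nu_2^2\nu_4=\nu_1^{10}\nu_4/\nu_2^3\ge\nu_1^8\ge\nu_{1/2}^{16}.
\]
Take sixteenth roots and average over $i$. The exponents $\frac{10}{16},\frac2{16},\frac1{16}$ sum to less than $1$, so H\"older's inequality gives $M_{1/2}^{16}\le(\EE_iy_i)^{10}M_2^2M_4$. This is the required bound on $\EE_iy_i$.
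\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:rho} (bounds involving $\rho$)}
\begin{proof}
By scaling, assume $M_2=1$. Write $\beta=\Bias(V)$, $\kappa=\kappa(V)=M_{-2}$ and $\rho=\rho(V)=\kappa\|X\|_2/(4S)$. Note that $\EE_{i,j}X_{ij}=2+2\|\EE_iw_i\|^2\in[2,4]$. Hence $\|X\|_2\ge2$ and $S\le1$.

(a) Apply the triangle inequality in $L^4$ to $2w_i=(w_i+w_j)+(w_i+w_l)-(w_j+w_l)$, with $i,j,l$ independent. This gives $\|X\|_2\ge\frac49\sqrt{M_4}$. Since $X_{ij}^{1/4}\le\sqrt{r_i}+\sqrt{r_j}$, the AM--GM inequality gives $\GM(X)\le16M_{1/2}^4$. Jensen's inequality gives $\kappa\ge M_{1/2}^{-4}$. Together, $\rho\ge\sqrt{M_4}/(36M_{1/2}^8)$.

(b) Let $Q=M_1M_{-1}-1\ge0$. Expanding $X_{ij}$ and using $\beta\ge\frac12$,
\[
 \EE_{i,j}\frac{X_{ij}}{r_ir_j}=4\beta+2Q\le4\beta e^{Q}.
\]
By AM--GM, $S\le\beta\exp(Q+2\EE_i\log r_i)$. Since $M_1\le1\le M_{-1}$, we have $Q\le M_1+M_{-1}-2$. With $M_2=1$ this gives
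\[
 Q+2\EE_i\log r_i\le\EE_i\psi(r_i),\qquad\text{where}\quad\psi(r)=r+r^{-1}+2\log r-1-r^2 .
\]
We have $\psi(1)=0$ and $\psi'(r)=(r^2-1)(1-2r)/r^2$. So $\psi\le0$ on $[\frac12,\infty)$. On $(0,\frac12)$ we have $-\psi'(r)\le1/(8r^3)$, and integrating gives $\psi(r)\le(r^{-2}-4)/16$. Thus $\EE_i\psi(r_i)\le T/16$, and $\beta\ge Se^{-T/16}\ge S-T/4$.

(c) We have $4\beta=\EE_{i,j}\|w_i/r_i+w_j/r_j\|^2$. Each term is at most $4$, and also at most $X_{ij}/(r_ir_j)$. Use the second bound when $r_i,r_j\ge\frac12$, and the first otherwise. By Cauchy--Schwarz and $\|X\|_2\ge2$,
\[
 4\beta\le\|X\|_2\,\EE_i\big[r_i^{-2}\mathbf 1_{r_i\ge1/2}\big]+8\,\PR_i(r_i<\tfrac12)\le\|X\|_2\,\EE_i\min\{r_i^{-2},4\}=\|X\|_2(\kappa-T).
\]
Hence $\beta/\rho\le S-ST/\kappa$. If $\beta/\rho>\frac12$, then $S>\frac12$ and $\kappa\le\rho<2$, so $ST/\kappa\ge T/4$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:scale} (scale)}
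\begin{proof}
Let $a=\sum_{j,k}|A_{jk}|$, which is at least $\tau$ by feasibility, and let $\iota=h\tau/(2a)\le h/2$. Write $V^*=MM^T$, and let $\Pi$ be the orthogonal projection onto the row space of $B$. Then $\Pi M\ne0$.

If $\|\Pi M\|_F<\iota$, replace $M$ by $(M+s\Pi M)/(1+\iota)$, where $(1+s)\|\Pi M\|_F=\iota$. This multiplies all $w_i$ by a common positive factor and keeps the trace at most $1$. The value remains at least $(\tau-a\iota)/(1+\iota)\ge(1-h)\tau$. In either case we now have $\|\Pi M\|_F\ge\iota/2$. Multiply $MM^T$ by a factor in $[1/(1+h),1]$ to make $\EE_ir_i^2$ a power of $1+h$. The resulting matrix $V'$ lies in $\cK$.

Let $\sigma$ be the least non-zero singular value of $B$, which is at least $2^{-\mathrm{poly}}$. Then $\EE_ir_i^2\ge\sigma^2\iota^2/(8n)$. For each $j$ we have $r_j^2\ge\EE_ir_i^2/(n\kappa(V^*))$. Hence
\[
 \frac{\eta^3\sigma^2\iota^2}{8n^2}\le r_j^2\le\|B\|_F^2,
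\]
and a suitable $\Gamma$ can be read off.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:round} (rounding)}
\begin{proof}
Write $x=Mg$ with $g$ standard Gaussian. Then $\langle A_j,x\rangle=\|A_j\|_V\,g_j'$ for standard Gaussians $g'_j$, which gives the first claim. The second is Rietz's argument~\cite{rietz}. For a unit vector $e$ along $\EE_iw_i/r_i$ we have $\EE[m(x)\langle e,g\rangle]=\sqrt{2/\pi}\,\mu$, and Cauchy--Schwarz gives $\EE\,m(x)^2\ge\frac2\pi\mu^2$.

For the last claim assume $\mu>0$. Since $m(x)^2\le1$, we have $\PR(m(x)^2\ge\mu^2/\pi)\ge\mu^2/\pi$. Let $s=\mu^2/40$. If $\|Ax\|_1<s\val(V)$, the indices with $|g'_j|\le2s$ carry at least half of the total weight $\sum_j\|A_j\|_V$. By Markov's inequality this has probability at most $2\PR(|g_1'|\le2s)\le3.2s=0.08\mu^2$. Also $\PR(\|x\|^2>10/\mu^2)\le0.1\mu^2$. The claim follows because $\frac1\pi-0.18>\frac18$ and $40\sqrt{10}<127$.
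\end{proof}

\subsubsection*{Proof of Lemma~\ref{lm:decode} (decoding)}
\begin{proof}
Take $\zeta=\theta^6/64$, which determines $D$, and then $\gamma=\theta^6/(1024D^4)$. Suppose that more than $\theta|\mathcal V|$ vertices are $\theta$-peaked. For each of them put
\[
 I_v=\{j:\|f_v(j)\|\ge\theta s_v/2\},\qquad J_v=\{j:\|f_v(j)\|\ge\theta s_v/(4D)\}.
\]
Then $1\le|I_v|\le4/\theta^2$ and $|J_v|\le16D^2/\theta^2$. The peaked vertices span at least a $\theta^2/2$ fraction of the edges. By regularity and a union bound over pairs in $J_v$, the fraction of edges $e$ with a peaked endpoint $v$ for which $\pi_{ev}$ is not injective on $J_v$ is at most $\gamma(16D^2/\theta^2)^2=\theta^2/4$. So at least a $\theta^2/4$ fraction of the edges join two peaked vertices and have both maps injective on these sets.

Take such an edge $e=\{v,v'\}$, with $s_v\ge s_{v'}$. Choose $j$ with $\|f_v(j)\|>\theta s_v$, and let $l=\pi_{ev}(j)$. The other terms on the left of~\eqref{eq:edge} have indices outside $J_v$, so the left side has norm at least $\frac34\theta s_v$. On the right, the terms with indices outside $J_{v'}$ contribute at most $\frac14\theta s_v$, and at most one index $j'$ lies in $J_{v'}$. Hence such a $j'$ exists, and $\|f_{v'}(j')\|\ge\frac12\theta s_v\ge\frac12\theta s_{v'}$. Thus $j\in I_v$, $j'\in I_{v'}$, and these two labels satisfy $e$.

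Label each peaked vertex $v$ by an independent uniform element of $I_v$. The expected fraction of satisfied edges is at least $\frac{\theta^2}4\cdot\frac{\theta^4}{16}=\zeta$. This is impossible in a NO instance.
\end{proof}

\end{document}
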